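\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\renewcommand{\thelemma}{\arabic{section}.\arabic{lemma}}
\renewcommand{\theassumption}{\arabic{section}.\arabic{assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\x}{\hat{\mathbf{x}}}
\newcommand{\y}{\hat{\mathbf{y}}}
\newcommand{\p}{\hat{\mathbf{p}}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}
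\newcommand{\Q}{Q_{\alpha}}
\newcommand{\XQ}{\hat{\mathcal{X}}^{*}_{Q_{\alpha}}}
\newcommand{\Xf}{\mathcal{X}^{*}_{f}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Short Proof of the Second-order Guarantee for Noisy Distributed Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Qin, Cantoni and Pu states that fixed step-size noisy distributed gradient descent brings every agent, with high probability, close to a local minimizer of a smooth non-convex sum. We give a short, self-contained proof with the same orders for the iteration count and the distance. Subtracting a linear filter of the noise leaves gradient descent with small errors, which is handled by one telescoping sum and one invariant ball. The regularity condition of the theorem, as stated, turns out to exclude saddle points of the associated penalty function. One further lemma yields the same bounds under a strict saddle condition that admits them.
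\end{abstract}

\section{Introduction}
A network of $m$ agents is to solve
\begin{align}
\label{eq:problem}
\min_{\mathbf{x}\in\R^n} f(\mathbf{x}),\qquad f:=\sum_{i=1}^m f_i,
\end{align}
where the smooth, possibly non-convex function $f_i$ is known only to agent $i\in\mathcal{V}:=\{1,\dots,m\}$, and messages travel along the edges of an undirected graph $\mathcal{G}(\mathcal{V},\mathcal{E})$. In distributed gradient descent (\textbf{DGD}) \cite{nedic}, each agent averages its estimate with those of its neighbors and takes a local gradient step of size $\alpha$.

For fixed $\alpha$, \textbf{DGD} is gradient descent on a penalty function $\Q$. This view underlies its analysis for convex \cite{yuan} and non-convex objectives \cite{zeng}, and the proof that random initialization avoids strict saddle points \cite{daneshmand}. Finite-time escape from saddle points by means of noise is established for centralized methods in \cite{ge,jin}. For distributed stochastic methods, convergence to local minimizers with diminishing step-sizes is shown in \cite{swenson}, and approximate second-order stationarity with a fixed step-size in \cite{vlaski}.

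Qin, Cantoni and Pu \cite[Theorem 3.1]{qin} bound the distance from each agent to the local minimizers of $f$ for noisy \textbf{DGD} (\textbf{NDGD}). Their proof treats three regions separately, relies on the proofs of Lemmas 16 and 17 of \cite{ge} for two of them, and joins the cases along a sequence of random times. Four more lemmas compare the minimizers of $\Q$ and $f$. The main theorem of \cite{ge} cannot simply be quoted, since its constants depend on the gradient Lipschitz constant, which for $\Q$ is of order $\alpha^{-1}$. The sequel \cite{qin2} proves a different statement, with Gaussian noise whose variance is tied to $\alpha$ and at least of order $\alpha^{-4}$ iterations. We know of no other proof of the theorem in \cite{qin}.

In this paper, we prove that theorem by subtracting from the iterates a second run of \textbf{NDGD}, driven by the same noise, on quadratic objectives. The second run is linear, so Hoeffding's inequality shows that it is small. The difference performs gradient descent on $\Q$ with small errors, in which the large penalty term does not appear. The rest is deterministic, and no stopping times or supermartingales are needed. We then cover the case in which $\Q$ has saddle points, which the hypothesis in \cite{qin} describes informally but in fact excludes.

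Several ingredients are borrowed. Subtracting averaged noise is a device of Bravo and Cominetti \cite{bravo} for fixed-point iterations, developed further by Chandak \cite{chandak1,chandak2}; here the mixing matrix is built into the filter. Lemma~\ref{lem:compare} condenses a compactness argument of \cite{daneshmand,qin}. The treatment of saddle points uses linearization and restarting as in \cite{ge}, an averaged form of the ``improve or localize'' principle \cite{jin}, and the summation of an unstable recursion in the manner of Brandi\`ere and Duflo \cite{brandiere}. No result from these papers is assumed.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\lambda_{\min}$ for the smallest eigenvalue, $\I$ for an identity matrix, $\mathbf{1}_m$ for the all-ones vector, $\otimes$ for the Kronecker product, and $\dist$ for the distance from a point to a set. The letter $C$ denotes a positive quantity that may change between occurrences. It is bounded by a polynomial in the parameters $m,n,L,\rho,B,\epsilon^{-1},\gamma^{-1},\mu^{-1}$ introduced below, together with $\sigma^{-1}$ in Theorem~\ref{thm:saddle} and its proof. It has no other dependence on $\alpha$, the confidence parameter $\zeta$, or the initial point.

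\section{Problem Setup and Supporting Results}
This section lists the assumptions of \cite{qin}, recalls the penalty function, and compares its local minimizers with those of $f$.

\subsection{Problem Setup}
As in \cite{qin}, a \emph{local minimizer} is a stationary point with positive definite Hessian.

\begin{assumption}[Local regularity]
\label{ass:regular}
At every stationary point of $f$, $\lambda_{\min}(\nabla^2 f)\neq0$.
\end{assumption}

\begin{assumption}[Smoothness]
Every $\nabla f_i$ is $L$-Lipschitz and every $\nabla^2 f_i$ is $\rho$-Lipschitz.
\end{assumption}

\begin{assumption}[Coercivity]
Every $f_i$ has compact sublevel sets.
\end{assumption}

For $\x=(\x_1,\dots,\x_m)\in\R^{mn}$, let $F(\x):=\sum_i f_i(\x_i)$. Then $F$ is coercive, and its gradient and Hessian are Lipschitz with the same constants $L$ and $\rho$.

\subsection{Distributed Gradient Descent}
\begin{assumption}[Network]
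\label{ass:network}
The graph $\mathcal{G}$ is connected. The mixing matrix $\W$ is symmetric, doubly stochastic and strictly diagonally dominant, and for $i\ne j$, $\W_{ij}>0$ exactly when $(i,j)\in\mathcal{E}$.
\end{assumption}

Hence $0\prec\W\preceq\I$, and $\mathbf{1}_m$ spans the kernel of $\I-\W$. With $\hat{\W}:=\W\otimes\I_n$, define
\begin{align*}
\Q(\x)&:=F(\x)+\frac{1}{2\alpha}\x^T(\I-\hat{\W})\x,\\
\Lambda(\x)&:=\lambda_{\min}(\nabla^2\Q(\x)).
\end{align*}
The \textbf{DGD} step $\hat{\W}\x-\alpha\nabla F(\x)$ equals $\x-\alpha\nabla\Q(\x)$. Also $\Q\ge F$, the Hessian of $\Q$ is $\rho$-Lipschitz, and whenever $\alpha L\le\lambda_{\min}(\W)$,
\begin{align}
\label{eq:hessian}
-L\I\preceq\nabla^2F\preceq\nabla^2\Q\preceq\alpha^{-1}\I.
\end{align}

\subsection{Local Minimizers of $f$ and $Q_\alpha$}
Let $\Xf$ and $\XQ$ be the sets of local minimizers of $f$ and $\Q$.

\begin{lemma}
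\label{lem:compare}
Let Assumptions \ref{ass:regular}--\ref{ass:network} hold. For each $\Delta_1>0$ and compact $\mathcal{S}\subset\R^{mn}$, there is $\bar\alpha(\Delta_1,\mathcal{S})>0$ such that $\dist(\x_i^*,\Xf)\le\Delta_1$ whenever $0<\alpha\le\bar\alpha(\Delta_1,\mathcal{S})$, $\x^*\in\XQ\cap\mathcal{S}$ and $i\in\mathcal{V}$.
\end{lemma}

\begin{proof}
Otherwise there are $\alpha_j\to0$ and a convergent sequence of counterexamples $\x^{(j)}\in\mathcal{S}$. Put $\mathbf{J}:=\mathbf{1}_m\otimes\I_n$. Since $(\I-\hat{\W})\x^{(j)}=-\alpha_j\nabla F(\x^{(j)})\to0$, the limit is $\mathbf{J}\mathbf{z}$ for some $\mathbf{z}\in\R^n$. Since $(\I-\hat{\W})\mathbf{J}=0$,
\begin{align*}
\mathbf{J}^T\nabla F(\x^{(j)})=0,\qquad \mathbf{J}^T\nabla^2F(\x^{(j)})\mathbf{J}\succeq0.
\end{align*}
In the limit, $\nabla f(\mathbf{z})=0$ and $\nabla^2f(\mathbf{z})\succeq0$, so $\mathbf{z}\in\Xf$ by Assumption~\ref{ass:regular}. But $\x_i^{(j)}\to\mathbf{z}$ for every $i$, a contradiction.
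\end{proof}

\section{Method and Main Results}
Algorithm~\ref{alg:ndgd} is the method of \cite{qin}. With $\xi^k:=(\xi^k_1,\dots,\xi^k_m)$, it reads
\begin{align}
\label{eq:ndgd}
\x^{k+1}&=\hat{\W}\x^k-\alpha(\nabla F(\x^k)+\xi^k)\nonumber\\
&=\x^k-\alpha(\nabla\Q(\x^k)+\xi^k).
\end{align}

\begin{algorithm}
\caption{Noisy Distributed Gradient Descent (\textbf{NDGD})}
\label{alg:ndgd}
\begin{algorithmic}
\State Fix $\x^0\in\R^{mn}$.
\For{$k=0,1,\dots$ and each $i\in\mathcal{V}$}
\State Draw $\xi_i^k\in\R^n$;
\State $\x_i^{k+1}=\sum_{j}\W_{ij}\x_j^k-\alpha(\nabla f_i(\x_i^k)+\xi_i^k)$;
\EndFor
\end{algorithmic}
\end{algorithm}

The regularity condition of \cite{qin} involves the sets
\begin{align*}
\mathcal{L}^1&:=\{\x:\|\nabla\Q(\x)\|\ge\epsilon\},\\
\mathcal{L}^2&:=\{\x:\lambda_{\min}(\nabla^2F(\x))\le-\gamma-\alpha^{-1}\},\\
\mathcal{L}^3&:=\{\x:\lambda_{\min}(\nabla^2F(\x))\ge\mu,\ \dist(\x,\hat{\mathcal{X}}')\le\delta\},
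\end{align*}
where $\hat{\mathcal{X}}':=\{\x:\nabla\Q(\x)=0,\ \nabla^2F(\x)\succ0\}$.

\begin{theorem}[{cf.\ \cite[Theorem 3.1]{qin}}]
\label{thm:main}
Let Assumptions \ref{ass:regular}--\ref{ass:network} hold. For each $\Delta_1>0$ there is $\bar\alpha(\Delta_1)>0$, determined by $\Delta_1$, $\W$ and the $f_i$, with the following property. Let $\zeta\in(0,1)$, $\epsilon,\delta>0$, $\gamma,\mu\in(0,L]$ and
\begin{align*}
0<\alpha\le\min\{\bar\alpha(\Delta_1),\ \lambda_{\min}(\W)/L\},
\end{align*}
and suppose that
\begin{enumerate}
\item $\mathcal{L}^1\cup\mathcal{L}^2\cup\mathcal{L}^3=\R^{mn}$;
\item the $\xi_i^k$ are i.i.d.\ with mean zero;
\item for a constant $b$, almost surely $\Q(\x^k)\le b$ for all $k$.
\end{enumerate}
Enlarging $b$ if necessary, let $B:=b-\min F>0$. Put
\begin{align*}
K&:=\lceil\alpha^{-2}\rceil\,\lceil\log_2(2/\zeta)\rceil,\\
\Delta_2&:=C\sqrt{\alpha\log(3+\alpha^{-1}\zeta^{-1})}.
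\end{align*}
Then, with probability at least $1-\zeta$, a point $\x^*\in\XQ$ nearest to $\x^K$ satisfies $\|\x^K-\x^*\|\le\Delta_2$ and $\dist(\x_i^*,\Xf)\le\Delta_1$, and hence
\begin{align*}
\dist(\x_i^K,\Xf)\le\Delta_1+\Delta_2,
\end{align*}
for all $i\in\mathcal{V}$.
\end{theorem}

\begin{remark}
These are the orders $\mathcal{O}(\alpha^{-2}\log\zeta^{-1})$ and $\mathcal{O}(\sqrt{\alpha\log(\alpha^{-1}\zeta^{-1})})$ of \cite{qin}; the numbers $2$ and $3$ only keep the logarithms away from zero. As in the proof in \cite{qin}, the bound $b$ is deterministic and is one of the hidden parameters. The further restrictions made there, namely $\alpha L\le\sqrt2-1$, $\alpha L\log\zeta^{-1}\le\lambda_{\min}(\W)$ and an upper bound on the noise variance, are not needed.
\end{remark}

\begin{remark}
\label{rem:threshold}
In \cite{qin}, $\bar\alpha(\Delta_1)$ comes from Theorem 2.1 of that paper, which is Lemma~\ref{lem:compare} without the set $\mathcal{S}$. Any threshold with that property can be used above, and it makes Step~3 of our proof immediate. Such a threshold need not exist, however (Section~\ref{sec:example}), so we construct one that suffices.
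\end{remark}

Because $\nabla^2F\succeq-L\I\succeq-\alpha^{-1}\I$, the set $\mathcal{L}^2$ is empty. By \eqref{eq:hessian}, condition 1) therefore implies
\begin{align}
\label{eq:nosaddle}
\|\nabla\Q(\x)\|<\epsilon\ \Longrightarrow\ \Lambda(\x)\ge\mu,
\end{align}
so that $\Q$ has no saddle points. Remark~1 of \cite{qin}, and the sets used in the proof there, describe a weaker condition that allows them. The next result covers that condition too.

\begin{theorem}
\label{thm:saddle}
Theorem~\ref{thm:main} remains true if condition 1) is weakened to
\begin{align}
\label{eq:strict}
\|\nabla\Q(\x)\|<\epsilon,\ \ \Lambda(\x)>-\gamma\ \Longrightarrow\ \Lambda(\x)\ge\mu,
\end{align}
provided that $\E[\xi_i^k(\xi_i^k)^T]\succeq\sigma^2\I$ for some $\sigma>0$, and $\bar\alpha(\Delta_1)$ is allowed to depend on $b$.
\end{theorem}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}
We first reduce \textbf{NDGD} to inexact gradient descent and find a ball that traps it. The three lemmas assume conditions 2) and 3), $\alpha L\le\lambda_{\min}(\W)$, and \eqref{eq:strict}, so they serve both theorems.

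\subsection{Behavior of \textbf{NDGD} after removing the noise}
The theorem does not assume bounded noise, but this follows from its hypotheses.

\begin{lemma}
\label{lem:noise}
Almost surely, $\|\xi^k\|\le R:=\sqrt{2LB}$.
\end{lemma}

\begin{proof}
The iterates stay in the compact set $\{F\le b\}$, on which $\|\nabla F\|^2\le2L(F-\min F)\le R^2$. Suppose that $\|\xi_i^k\|>R/\sqrt m$ with positive probability. Then there are a unit vector $\mathbf{u}$ and $a>R$ with $\Prob[\mathbf{u}^T\xi_i^k\ge a/\sqrt m]>0$. For any $M$, with positive probability this inequality holds for all $i$ and all $k<M$. The unit vector $\mathbf{w}:=\mathbf{1}_m\otimes\mathbf{u}/\sqrt m$ is fixed by $\hat{\W}$, so \eqref{eq:ndgd} then gives $\mathbf{w}^T(\x^0-\x^M)\ge\alpha M(a-R)$. For large $M$ this contradicts compactness.
\end{proof}

Now run \textbf{NDGD} with the same noise on the objectives $\frac L2\|\mathbf{x}\|^2$, and subtract:
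\begin{align}
\label{eq:filter}
\e^0:=0,\qquad \e^{k+1}:=\hat{\W}\e^k-\alpha(L\e^k+\xi^k),
\end{align}
and $\y^k:=\x^k-\e^k$.

\begin{lemma}
\label{lem:split}
For all $k\ge0$ and $\eta>0$, $\E\|\e^k\|^2\le2B\alpha$ and
\begin{align}
\label{eq:tail}
\Prob[\|\e^k\|>\eta]\le2mn\exp\Big(-\frac{\eta^2}{4mnB\alpha}\Big).
\end{align}
Moreover, there are vectors $\h^k$ with $\|\h^k\|\le2L\|\e^k\|$ such that
\begin{align}
\y^{k+1}&=\y^k-\alpha(\nabla\Q(\y^k)+\h^k),\label{eq:inexact}\\
\sum_{k<M}\|\nabla\Q(\y^k)\|^2&\le\frac{2B}{\alpha}+\sum_{k<M}\|\h^k\|^2\quad(M\ge1).\label{eq:energy}
\end{align}
\end{lemma}

\begin{proof}
We have $\e^k=-\alpha\sum_{j<k}(\hat{\W}-\alpha L\I)^j\xi^{k-1-j}$ and $0\preceq\hat{\W}-\alpha L\I\preceq(1-\alpha L)\I$. The terms are independent, have mean zero, and have norms at most $c_j:=\alpha R(1-\alpha L)^j$, where $\sum_jc_j^2\le\alpha R^2/L=2B\alpha$. This bounds $\E\|\e^k\|^2$. Hoeffding's inequality \cite{hoeffding} states that independent, zero-mean real variables with $|X_j|\le c_j$ satisfy $\Prob[|\sum X_j|>t]\le2\exp(-t^2/(2\sum c_j^2))$. Applying it to each coordinate with $t=\eta/\sqrt{mn}$ gives \eqref{eq:tail}.

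Subtracting \eqref{eq:filter} from \eqref{eq:ndgd} gives \eqref{eq:inexact} with
\begin{align*}
\h^k:=\nabla F(\x^k)-\nabla F(\y^k)-L\e^k.
\end{align*}
Writing $\g:=\nabla\Q(\y^k)$, the upper bound in \eqref{eq:hessian} yields
\begin{align*}
\Q(\y^{k+1})-\Q(\y^k)&\le-\alpha\g^T(\g+\h^k)+\tfrac\alpha2\|\g+\h^k\|^2\\
&=\tfrac\alpha2\big(\|\h^k\|^2-\|\g\|^2\big).
\end{align*}
Summing, with $\Q(\y^0)\le b$ and $\Q\ge\min F$, gives \eqref{eq:energy}.
\end{proof}

Call a point $\p$ \emph{$\theta$-good} if $\|\nabla\Q(\p)\|\le\theta$ and $\Lambda(\p)>-\gamma$. Put $\theta_0:=\min\{1,\epsilon/2,\mu^2/(8\rho)\}$.

\begin{lemma}
\label{lem:ball}
(i) Let $\p$ be $\theta$-good, with $0<\theta\le\theta_0$. The closed ball of radius $4\theta/\mu$ about $\p$ contains a point of $\XQ$, and is mapped into itself by $\x\mapsto\x-\alpha(\nabla\Q(\x)+\h)$ whenever $\|\h\|\le\theta$.

(ii) If $\Q(\x)\le b$, then $\dist(\x,\XQ)\le C$.
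\end{lemma}

\begin{proof}
(i) By \eqref{eq:strict}, $\Lambda(\p)\ge\mu$, so $\Lambda\ge\mu-4\rho\theta/\mu\ge\mu/2$ on the ball. By \eqref{eq:hessian}, the map is a contraction there with factor $1-\alpha\mu/2$. It moves $\p$ by at most $2\alpha\theta$, and
\begin{align*}
(1-\alpha\mu/2)\,4\theta/\mu+2\alpha\theta=4\theta/\mu.
\end{align*}
So the ball is invariant. The fixed point for $\h=0$ lies in $\XQ$.

(ii) Let $\kappa:=\min\{\gamma/2,\theta_0^2/(2B)\}$, and let $\p$ minimize $\Q+\frac\kappa2\|\cdot-\x\|^2$. Comparison with $\x$ gives $\|\p-\x\|\le\sqrt{2B/\kappa}$. The optimality conditions give $\|\nabla\Q(\p)\|=\kappa\|\p-\x\|\le\theta_0$ and $\Lambda(\p)\ge-\kappa$. Thus $\p$ is $\theta_0$-good, and (i) applies.
\end{proof}

\subsection{Main proof}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $N:=\lceil\alpha^{-2}\rceil$, $\ell:=\log(3+\alpha^{-1}\zeta^{-1})\ge1$ and $\theta:=C_0\sqrt{\alpha\ell}$.

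\textbf{Step 1: the filtered noise is small.} Since $\alpha^{-1}\le\exp(\ell)$ and $\zeta^{-1}\le\exp(\ell)/L$, we have $\log(4mnK/\zeta)\le C\ell$. By \eqref{eq:tail} and a union bound, we can fix $C_0$ with $\sqrt{3B}\le C_0\le C$ so that the event
\begin{align*}
\mathcal{A}:=\{4L\|\e^k\|\le\theta\text{ for all }k\le K\}
\end{align*}
has probability at least $1-\zeta/2$. On $\mathcal{A}$, $\|\h^k\|\le\theta/2$ for $k\le K$.

\textbf{Step 2: the iterates are trapped.} If $\theta>\theta_0$, Lemma~\ref{lem:ball}(ii) already gives $\dist(\x^K,\XQ)\le C\theta/\theta_0\le\Delta_2$. So let $\theta\le\theta_0$. On $\mathcal{A}$, \eqref{eq:energy} with $M=N$ provides $j<N$ with
\begin{align*}
\|\nabla\Q(\y^j)\|^2\le2B\alpha+\theta^2/4\le\theta^2.
\end{align*}
By \eqref{eq:nosaddle}, $\y^j$ is $\theta$-good. By \eqref{eq:inexact} and Lemma~\ref{lem:ball}(i), the ball of radius $4\theta/\mu$ about it contains both $\y^K$ and a point of $\XQ$. Hence
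\begin{align}
\label{eq:final}
\dist(\x^K,\XQ)\le\frac{8\theta}{\mu}+\frac{\theta}{4L}\le\Delta_2.
\end{align}

\textbf{Step 3: from $\Q$ to $f$.} By \eqref{eq:nosaddle}, every stationary point of $\Q$ is asymptotically stable for the gradient flow of $\Q$. By coercivity, every trajectory of the flow has a stationary limit point, and so converges to it. The basins of attraction are disjoint open sets covering the connected space $\R^{mn}$, so there is only one. Thus $\XQ$ consists of the global minimizer $\x^*$, and $F(\x^*)\le\Q(\x^*)\le\Q(0)=f(0)$. Taking $\bar\alpha(\Delta_1):=\bar\alpha(\Delta_1,\{F\le f(0)\})$ from Lemma~\ref{lem:compare} gives $\dist(\x_i^*,\Xf)\le\Delta_1$ for all $i$.
\end{proof}

\section{Proof of Theorem \ref{thm:saddle}}
Under \eqref{eq:strict}, a small gradient no longer makes a point good. We show that negative curvature is unlikely at a uniformly random time.

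\subsection{Behavior of \textbf{NDGD} at a random time}
The iterates stay bounded, so along an unstable direction the accumulated noise must be cancelled by the Taylor remainder. The first has size $\sqrt\alpha$, whereas the second has mean size $\alpha$.

\begin{lemma}
\label{lem:saddle}
Under the hypotheses of Theorem~\ref{thm:saddle}, let $s$ be uniform on $\{0,\dots,N-1\}$ and independent of the noise, where $N=\lceil\alpha^{-2}\rceil$. Then
\begin{align*}
\E\|\nabla\Q(\y^s)\|^2\le C\alpha,\qquad\Prob[\Lambda(\y^s)\le-\gamma]\le C\sqrt\alpha.
\end{align*}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:split}, $\E\|\h^k\|^2\le C\alpha$. Taking expectations in \eqref{eq:energy} with $M=N+t$ and dividing by $N$ gives
\begin{align*}
\E\|\nabla\Q(\y^{s+t})\|^2\le C\alpha(1+\alpha t)\qquad(t\ge0),
\end{align*}
which includes the first claim. By \eqref{eq:inexact}, $\dd_t:=\x^{s+t}-\y^s$ equals $\e^{s+t}-\alpha\sum_{u<t}(\nabla\Q(\y^{s+u})+\h^{s+u})$. The triangle inequality in mean square therefore gives
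\begin{align}
\label{eq:move}
\E\|\dd_t\|^2\le C\alpha(1+\alpha t)^3.
\end{align}

Condition on $s$ and $\xi^0,\dots,\xi^{s-1}$, write $\E'$ for the conditional expectation, and suppose that $\lambda:=-\Lambda(\y^s)\ge\gamma$. By \eqref{eq:hessian}, $\lambda\le L$. Let $\vv$ be a unit eigenvector of $\nabla^2\Q(\y^s)$ for $-\lambda$. Expanding $\nabla\Q$ about $\y^s$ in \eqref{eq:ndgd},
\begin{align*}
\vv^T\dd_{t+1}={}&(1+\alpha\lambda)\vv^T\dd_t\\
&-\alpha\big(\vv^T\nabla\Q(\y^s)+\vv^T\xi^{s+t}+r_t\big),
\end{align*}
with $|r_t|\le\rho\|\dd_t\|^2/2$. Divide by $(1+\alpha\lambda)^{t+1}$ and sum over $t\ge0$. The sum telescopes, and $\dd_t$ is bounded by condition 3). With $w_t:=\alpha(1+\alpha\lambda)^{-t-1}$, we obtain
\begin{align}
\label{eq:identity}
Z:=\sum_{t\ge0}w_t\vv^T\xi^{s+t}=a-\sum_{t\ge0}w_tr_t,
\end{align}
where $a:=\vv^T(\e^s-\nabla\Q(\y^s)/\lambda)$ is fixed by the conditioning.

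Conditionally, $Z$ is a sum of independent zero-mean terms, and
\begin{align*}
S:=\sum_{t\ge0}w_t^2=\frac{\alpha}{\lambda(2+\alpha\lambda)}\ge\frac{\alpha}{3L}.
\end{align*}
We have $\E'Z^2\ge\sigma^2S$ and, by Lemma~\ref{lem:noise}, $\E'Z^4\le3R^4S^2$. Since $\E'Z=0$, also $|a|\le\E'|Z-a|$. By H\"older's inequality,
\begin{align*}
2\,\E'|Z-a|\ge\E'|Z|\ge\frac{(\E'Z^2)^{3/2}}{(\E'Z^4)^{1/2}}\ge\frac{\sqrt\alpha}{C}.
\end{align*}
Integrate this over the event $\{\Lambda(\y^s)\le-\gamma\}$, and use \eqref{eq:identity} and \eqref{eq:move}:
\begin{align*}
\sqrt\alpha\;\Prob[\Lambda(\y^s)\le-\gamma]\le C\alpha\sum_{t\ge0}\frac{\alpha(1+\alpha t)^3}{(1+\alpha\gamma)^{t+1}}.
\end{align*}
As $\alpha\gamma\le1$, we have $1+\alpha\gamma\ge\exp(\alpha\gamma/2)$, so the sum is at most $\int_0^\infty(1+u)^3\exp(-\gamma u/2)\,\mathrm{d}u\le C$.
\end{proof}

\subsection{Main proof}
\begin{proof}[Proof of Theorem \ref{thm:saddle}]
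\textbf{Step 1} of Section~\ref{sec:proof} is unchanged, and remains valid if $C_0$ is increased.

\textbf{Step 2.} As before, we may assume $\theta\le\theta_0\le1$, so that $\sqrt\alpha\le1/C_0$. By Lemmas \ref{lem:split} and \ref{lem:saddle} and Markov's inequality, $\y^s$ is $\theta$-good and $\|\e^s\|\le\theta/\mu$, except with probability $C(C_0^{-2}+C_0^{-1})$, where $C$ does not depend on $C_0$. Choose $C_0$ to make this at most $1/2$. Then, with probability at least $1/2$, one of $\x^0,\dots,\x^{N-1}$ lies within $\theta/\mu$ of a $\theta$-good point.

Given the past at any time $N,2N,\dots$, the remaining iterates almost surely form a run of \textbf{NDGD} that satisfies condition 3) with the same $b$. So the same bound holds conditionally for each block of $N$ iterates. With probability at least $1-\zeta/2$, therefore, some $\x^j$ with $j<K$ is within $\theta/\mu$ of a $\theta$-good point $\p$. If $\mathcal{A}$ also occurs, then $\|\y^j-\p\|\le2\theta/\mu$, and Lemma~\ref{lem:ball}(i) gives \eqref{eq:final} again.

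\textbf{Step 3.} By \eqref{eq:strict}, $\XQ$ is closed and contains the global minimizers of $\Q$. These lie in $\{F\le b\}$, as does $\x^K$. With $D:=\max\{\|\x\|:F(\x)\le b\}$, every point of $\XQ$ nearest to $\x^K$ thus lies in $\mathcal{S}:=\{\x:\|\x\|\le3D\}$. Take $\bar\alpha(\Delta_1):=\bar\alpha(\Delta_1,\mathcal{S})$ from Lemma~\ref{lem:compare}.
\end{proof}

\section{Example}
\label{sec:example}
This example, which is not used in the proofs, shows that $\mathcal{S}$ cannot be dropped from Lemma~\ref{lem:compare} (see Remark~\ref{rem:threshold}). Take $n=1$, $m=2$, $\W_{12}=1/4$ and
\begin{align*}
f_{1,2}(x)=\log(1+x^2)\pm\sin x.
\end{align*}
Assumptions \ref{ass:regular}--\ref{ass:network} hold, and $\Xf=\{0\}$. In the coordinates $\x=(z+t,z-t)$, $\Q$ is the sum of the two logarithmic terms and
\begin{align*}
P(z,t)=2\cos z\sin t+t^2/(2\alpha).
\end{align*}
Let $t_0\in(0,\pi/2)$ solve $t_0=2\alpha\cos t_0$. Each point $((2j+1)\pi,t_0)$ is stationary for $P$, with Hessian $\mathrm{diag}(2\sin t_0,\,2\sin t_0+\alpha^{-1})\succ0$. On unit balls about these points, the first two derivatives of the logarithmic terms tend to zero as $j\to\infty$. Nondegenerate minimizers persist under such perturbations, so $\XQ$ is unbounded for every $\alpha>0$.

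\section{Conclusion}
Once a linear filter of the noise is subtracted, the guarantee of \cite{qin} for \textbf{NDGD} follows from Hoeffding's inequality, a telescoping sum and a contraction, with a compactness argument linking $\Q$ to $f$. Saddle points of $\Q$ are handled by the single identity \eqref{eq:identity}. Both theorems retain the boundedness hypothesis of \cite{qin}, which forces the noise to be bounded. Replacing it by a tail condition on the noise is a natural next step.

\begin{thebibliography}{99}
\bibitem{qin} L. Qin, M. Cantoni, and Y. Pu, ``Second-order properties of noisy distributed gradient descent,'' arXiv:2303.17165, 2023.

\bibitem{nedic} A. Nedi\'c and A. Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Trans. Automat. Control}, vol.~54, 2009.

\bibitem{yuan} K. Yuan, Q. Ling, and W. Yin, ``On the convergence of decentralized gradient descent,'' \emph{SIAM J. Optim.}, vol.~26, 2016.

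\bibitem{zeng} J. Zeng and W. Yin, ``On nonconvex decentralized gradient descent,'' \emph{IEEE Trans. Signal Process.}, vol.~66, 2018.

\bibitem{daneshmand} A. Daneshmand, G. Scutari, and V. Kungurtsev, ``Second-order guarantees of distributed gradient algorithms,'' \emph{SIAM J. Optim.}, vol.~30, 2020.

\bibitem{ge} R. Ge, F. Huang, C. Jin, and Y. Yuan, ``Escaping from saddle points: Online stochastic gradient for tensor decomposition,'' in \emph{Proc. COLT}, 2015; arXiv:1503.02101.

\bibitem{jin} C. Jin, P. Netrapalli, R. Ge, S. M. Kakade, and M. I. Jordan, ``On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points,'' arXiv:1902.04811, 2019.

\bibitem{swenson} B. Swenson, R. Murray, H. V. Poor, and S. Kar, ``Distributed stochastic gradient descent: Nonconvexity, nonsmoothness, and convergence to local minima,'' arXiv:2003.02818, 2020.

\bibitem{vlaski} S. Vlaski and A. H. Sayed, ``Distributed learning in non-convex environments, Parts I and II,'' \emph{IEEE Trans. Signal Process.}, vol.~69, 2021.

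\bibitem{qin2} L. Qin, M. Cantoni, and Y. Pu, ``Convergence analysis of noisy distributed gradient descent for non-convex optimization: Saddle point escape,'' arXiv:2510.20246, 2025.

\bibitem{bravo} M. Bravo and R. Cominetti, ``Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds,'' arXiv:2208.04193, 2022.

\bibitem{chandak1} S. Chandak, ``$O(1/k)$ finite-time bound for non-linear two-time-scale stochastic approximation,'' arXiv:2504.19375, 2025.

\bibitem{chandak2} S. Chandak, ``Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach,'' arXiv:2607.17595, 2026.

\bibitem{brandiere} O. Brandi\`ere and M. Duflo, ``Les algorithmes stochastiques contournent-ils les pi\`eges?'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~32, 1996.

\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.
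\end{thebibliography}

\end{document}
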